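# THE WORST-CASE EVALUATION COMPLEXITY OF DERIVATIVE-FREE OPTIMIZATION OVER PROBABILITY SPACES UNDER COEFFICIENT DECAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We seek stationary points of a smooth, possibly non-convex functional of a probability measure, using only exact function values. As in Yu, Henderson, and Pasupathy (2025), the influence function has coefficients of order $j^{-c}$, $c>1$, in a uniformly bounded orthonormal basis. We give a deterministic corrective Frank-Wolfe method that reaches Frank-Wolfe gap $\varepsilon$ with $O\big(\varepsilon^{-2-1/(c-1)}\log^{1-c}(1/\varepsilon)\big)$ evaluations. This order, logarithm included, is the best possible under these assumptions. Every such basis that contains a constant function has an ordering for which every randomized method needs that many evaluations. The ordering matters: for the cosine basis in its usual order, a randomized method lowers the exponent to $2+2/(2c-1)$.

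## 1 INTRODUCTION

Let $\mathscr X$ be a compact subset of a Euclidean space, with volume $v>0$, and let $\mathscr P(\mathscr X)$ be the set of Borel probability measures on it. We study

$$\min.\ J(\mu)\qquad\text{s.t.}\quad \mu\in\mathscr P(\mathscr X),\tag{P}$$

where $J$ is smooth and can be evaluated exactly, but its influence function $h_\mu$ cannot be observed. Since $J$ need not be convex, the goal is a measure with small *Frank-Wolfe gap*

$$G(\mu):=-\inf_{x\in\mathscr X}h_\mu(x).$$

Yu, Henderson, and Pasupathy (2025) proposed a derivative-free fully-corrective Frank-Wolfe (FCFW) method for (P). They assume that $J$ is $L$-smooth and that the $j$th coefficient of $h_\mu$ in a bounded orthonormal basis is at most $Cj^{-c}$ in absolute value. Their main result, Theorem 2, shows that $h_{\mu_k}(x_k^*)\to0$ at the points $x_k^*$ that the method selects, with a best-iterate rate $n^{-1/2}$ after a random time. As they note, this does not control $G(\mu_k)$. Moreover, under their parameter conditions, $\varepsilon^{-2}$ iterations cost at least of order $\varepsilon^{-6-4/(c-1)}$ evaluations (see Section 2).

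We determine the worst-case cost of reaching $G(\mu)\le\varepsilon$ under the same assumptions. Put

$$\mathcal N(\varepsilon):=\frac{LC}{\varepsilon^2}\left(\frac C\varepsilon\right)^{1/(c-1)}\left(\log\frac1\varepsilon\right)^{1-c}.$$

For all sufficiently small $\varepsilon$, we prove the following.

1. For every bounded orthonormal basis, a deterministic Frank-Wolfe method needs only $O(\mathcal N(\varepsilon))$ evaluations, all at finitely supported measures (Theorem 2).
2. Every bounded orthonormal basis containing a constant function can be ordered so that every method, even a randomized one, needs $\Omega(\mathcal N(\varepsilon))$ evaluations (Theorem 3).
3. The lower bound cannot hold for all orderings. For the cosine basis of $[0,1]$ in its usual order, $O\big(\varepsilon^{-2-2/(2c-1)}\log^{2-c}(1/\varepsilon)\big)$ evaluations suffice for a randomized method (Theorem 4).

Throughout, cost means the number of evaluations of $J$. Other computation, such as minimizing a known function over $\mathscr X$, is not charged.

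### 1.1 An Illustrative Example

**Example 1** (Interaction Energy) Let $\mathscr X=[0,1]$ and $J(\mu)=\iint W(x,y)\,d\mu(x)\,d\mu(y)$, where $W$ is unknown, symmetric, and twice continuously differentiable. This functional is smooth and in general non-convex, with $h_\mu(x)=2\int W(x,y)\,d\mu(y)-2J(\mu)$. Two integrations by parts show that the cosine coefficients of $h_\mu$ are $O(j^{-2})$, uniformly in $\mu$. With $c=2$, the earlier cost is at least of order $\varepsilon^{-10}$. Theorem 2 gives $O(\varepsilon^{-3}/\log(1/\varepsilon))$, and Theorem 4 gives $O(\varepsilon^{-8/3})$.

### 1.2 Preliminaries

Write $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|\le1$ and $J^*:=\inf J$. Let $\delta_x$ be the point mass at $x$.

**Definition 1** (Influence Function and Smoothness) The influence function is
$$h_\mu(x):=\lim_{t\downarrow0}t^{-1}\{J(\mu+t(\delta_x-\mu))-J(\mu)\}.$$
Following Yu et al. (2024), $J$ is *$L$-smooth* if, for all $\mu$ and $\nu$, its derivative at $\mu$ along $\nu-\mu$ equals $\int h_\mu\,d\nu$, and $\|h_\mu-h_\nu\|_\infty\le L\|\mu-\nu\|$.

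Taking $\nu=\mu$ gives $\int h_\mu\,d\mu=0$, so $G\ge0$. If $J$ is convex, then $J(\mu)-J^*\le G(\mu)$. For any $L$-smooth $J$ and $\mu_t=\mu+t(\nu-\mu)$,

$$\frac{d}{dt}J(\mu_t)=\int h_{\mu_t}\,d(\nu-\mu),\qquad\text{so}\qquad\Big|J(\mu_t)-J(\mu)-t\int h_\mu\,d\nu\Big|\le Lt^2 .\tag{1}$$

Our standing assumptions are:

- **B.1** $J$ is $L$-smooth.
- **B.2** $(u_j:j\ge1)$ is an orthonormal basis of $L_2(\mathscr X)$ consisting of Borel functions with $|u_j(x)|\le U$ for all $j$ and $x$.
- **B.3** For all $\mu$ and $x$, $h_\mu(x)=\sum_ja_j(\mu)u_j(x)$ with $|a_j(\mu)|\le Cj^{-c}$, where $c>1$.

These are A.1–A.5 of Yu et al. (2025). We have made explicit that the expansion is pointwise and that $C$ is uniform in $\mu$, as their proofs require. Their moment condition A.4 is then automatic. Methods know $L$, $C$, $c$, and the basis.

## 2 FRANK-WOLFE METHODS AND EARLIER COMPLEXITY BOUNDS

A Frank-Wolfe step moves $\mu_k$ toward a point mass where $h_{\mu_k}$ is small. The fully-corrective version then reoptimizes the weights of the atoms found so far. With first-order information, the best gap in $n$ iterations is $O(n^{-1/2})$; see Lacoste-Julien (2016) for Euclidean space and Yu et al. (2024) for measures.

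Yu et al. (2025) estimate $d_k$ coefficients of $h_{\mu_k}$ from $m_k$ Monte Carlo finite differences with step $s_k$. They require

$$\sum_k d_k/\sqrt{m_k}<\infty,\qquad\sum_kd_ks_k<\infty,\qquad\sum_kd_k^{1-c}<\infty.\tag{2}$$

By Markov's inequality, at least half of the indices $k\le n$ then satisfy both $d_k/\sqrt{m_k}=O(1/n)$ and $d_k^{1-c}=O(1/n)$. Hence $\sum_{k\le n}m_k=\Omega(n^{3+2/(c-1)})$. This is the cost quoted in Section 1.

The closest lower bounds are Euclidean. Carmon et al. (2020) proved that order $\varepsilon^{-2}$ gradients are necessary in high dimension, and two recent preprints (arXiv:2612.39689 and arXiv:2612.42959) obtain this exponent in fixed dimension. Xia and Yuan (2026) proved that randomized methods need $\Omega(n\varepsilon^{-2})$ exact values in dimension $n\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$. Peng et al. (2026) treat exact values under a trace bound on the curvature, and Zhang et al. (2026) treat stochastic values on balls.

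These results do not address B.3. Under B.3, moments of index beyond $t$ can change $J$ by only $O(t^{1-c})$, so a hard instance cannot treat its coordinates alike. Our instance places a long descent in the first few coordinates. It blocks each stage of that descent with a fresh search problem in many weak coordinates.

## 3 ESTIMATING THE DERIVATIVE

We use the same observations as Yu et al. (2025),

$$FD_{s,\mu}(x):=s^{-1}\{J((1-s)\mu+s\delta_x)-J(\mu)\},\qquad 0<s\le1.$$

By (1), $|FD_{s,\mu}(x)-h_\mu(x)|\le Ls$. We take these observations at $d$ fixed points, chosen by the greedy kernel rule of De Marchi et al. (2005) with a ridge term. The determinant argument below follows Srinivas et al. (2010). Recovery rates of this type are known in sampling theory (Pozharska and Ullrich 2022; Neumayer et al. 2026). We include a short proof that also covers the finite-difference error.

Define $\omega_j:=\max\{(d/j)^{2c},(d/j)^c\}$ and $\phi(x):=\big(\sqrt{\omega_j/d}\;u_j(x)/U\big)_{j\ge1}\in\ell_2$. Given $x_1,\dots,x_i$, put

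$$M_i:=I+\sum_{l\le i}\phi(x_l)\phi(x_l)^\top,\qquad V_i(x):=\langle\phi(x),M_i^{-1}\phi(x)\rangle .$$

For $i=1,\dots,d$, choose $x_i$ with $1+V_{i-1}(x_i)\ge\frac12\sup_x(1+V_{i-1}(x))$. These points do not depend on $J$. The estimator, which costs $d+1$ evaluations, is

$$\hat h_\mu(x):=\sum_{l=1}^d\lambda_l(x)\,FD_{s,\mu}(x_l),\qquad\lambda_l(x):=\langle\phi(x_l),M_d^{-1}\phi(x)\rangle.\tag{3}$$

**Theorem 1** (Estimator Quality) Under B.1–B.3, for every $\mu$,

$$\|\hat h_\mu-h_\mu\|_\infty\le e(d,s):=K_c\big(CUd^{1-c}+Ls\sqrt d\big),\qquad K_c:=2\sqrt{\tfrac c{c-1}}\,\exp\big(c+\tfrac1{2c-2}\big).$$

*Proof.* The $j$th diagonal entry of $M_d$ is at most $1+\omega_j$. The rank-one determinant identity and Hadamard's inequality, applied to finite truncations and passed to the limit, give

$$\prod_{i\le d}(1+V_{i-1}(x_i))=\det M_d\le\prod_{j\ge1}(1+\omega_j)\le\big(2e^{2c+1/(c-1)}\big)^d.$$

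Here we used $\sum_{j\le d}\log(d/j)\le d$ and $\sum_{j>d}(d/j)^c\le d/(c-1)$. Since $V_i(x)$ is nonincreasing in $i$, the choice of the points yields $V_d(x)\le4e^{2c+1/(c-1)}$ for every $x$.

Fix $x$ and let $y=M_d^{-1}\phi(x)$. Then

$$\phi(x)=y+\sum_l\lambda_l(x)\phi(x_l),\qquad\|y\|_2^2+\|\lambda(x)\|_2^2=V_d(x).$$

Also $h_\mu=\langle b,\phi\rangle$ with $b_j=Ua_j\sqrt{d/\omega_j}$, and B.3 gives $\|b\|_2^2\le\frac c{c-1}C^2U^2d^{2-2c}$. Therefore

$$|\hat h_\mu(x)-h_\mu(x)|\le\|b\|_2\|y\|_2+Ls\sqrt d\,\|\lambda(x)\|_2\le e(d,s).\qquad\square$$

## 4 THE DERIVATIVE-FREE ALGORITHM

**Algorithm 1** Derivative-free corrective Frank-Wolfe on $\mathscr P(\mathscr X)$

*Input:* a measure $\mu_0$ and sequences $(d_k)$, $(s_k)$. Put $e_k=e(d_k,s_k)$. For $k=0,1,\dots$:

1. Form the estimate $\hat h_k$ of $h_{\mu_k}$ by (3), with parameters $(d_k,s_k)$.
2. Find $x_k^*$ with $\hat h_k(x_k^*)\le\inf\hat h_k+e_k$.
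3. Set $g_k=\max\{-\hat h_k(x_k^*)-e_k,\,0\}$ and $\gamma_k=\min\{g_k/(2L),\,1\}$.
4. Set $\mu_{k+1/2}=(1-\gamma_k)\mu_k+\gamma_k\delta_{x_k^*}$.
5. Take any $\mu_{k+1}\in\mathrm{conv}\{\mu_0,\delta_{x_0^*},\dots,\delta_{x_k^*}\}$ with $J(\mu_{k+1})\le J(\mu_{k+1/2})$.

Step 5 allows full correction. It also allows $\mu_{k+1}=\mu_{k+1/2}$, which costs nothing. Subtracting $e_k$ in Step 3 ensures that $J$ never increases.

**Lemma 1** (Sufficient Decrease) Suppose B.1 holds and $\hat h_k$ is any function with $\|\hat h_k-h_{\mu_k}\|_\infty\le e_k$. Then

$$G(\mu_k)\le g_k+3e_k,\qquad J(\mu_{k+1})-J(\mu_k)\le-\min\{g_k^2/(4L),\,L\}.$$

*Proof.* First, $G(\mu_k)\le-\inf\hat h_k+e_k\le-\hat h_k(x_k^*)+2e_k\le g_k+3e_k$. The second claim is clear if $g_k=0$. Otherwise $h_{\mu_k}(x_k^*)\le-g_k$, and (1) bounds the change in $J$ by $-\gamma_kg_k+L\gamma_k^2$. Substituting $\gamma_k$ gives the claim. $\square$

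The logarithm in $\mathcal N(\varepsilon)$ comes from a coarse global search before the descent begins. Vavasis (1993) used this idea in fixed dimension.

**Lemma 2** (Warm Start) Under B.1–B.3, for each integer $t\ge1$ there is a set of at most $(2e^c)^t$ finitely supported measures, independent of $J$, whose best member $\mu_0$ satisfies

$$J(\mu_0)-J^*\le\frac{2c}{c-1}\,CU\,t^{1-c}.$$

*Proof.* By (1) and B.3,
$$|J(\nu)-J(\mu)|\le C\sum_jj^{-c}\Big|\int u_j\,d(\nu-\mu)\Big|.$$
For $j\le t$, divide the range $[-U,U]$ of the moment $\int u_j\,d\mu$ into $\lceil(t/j)^c\rceil$ equal intervals. This creates at most $2^t(t^t/t!)^c\le(2e^c)^t$ cells. The values of $J$ at two measures in the same cell differ by at most $2CU\big(t\cdot t^{-c}+t^{1-c}/(c-1)\big)$.

Choose one measure from each nonempty cell. It can be taken finitely supported, because the mean of a bounded random vector in $\mathbb R^t$ lies in the convex hull of its range. $\square$

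**Theorem 2** (Consistency and Complexity) Suppose B.1–B.3 hold, and let $\Delta=J(\mu_0)-J^*$.

(a) If $d_k\to\infty$ and $s_k\sqrt{d_k}\to0$, then $G(\mu_k)\to0$. For any parameter sequences and every $n>\Delta/L$,

$$\min_{n\le k<2n}G(\mu_k)\le2\sqrt{L\Delta/n}+3\max_{n\le k<2n}e_k.$$

(b) Start from Lemma 2 with $t=\lfloor\log(1/\varepsilon)/(c+1)\rfloor$, and use the constant parameters

$$d=\big\lceil(12K_cCU/\varepsilon)^{1/(c-1)}\big\rceil,\qquad s=\varepsilon/(12K_cL\sqrt d).$$

Allow Step 5 at most $d$ evaluations in the convex hull, and stop when $g_k\le\varepsilon/2$. For all $\varepsilon\le\varepsilon_0(L,C,c,U)$, the method returns $\mu_k$ with $G(\mu_k)\le\varepsilon$ after at most $K\mathcal N(\varepsilon)$ evaluations, where $K$ depends only on $c$ and $U$. All evaluations are at finitely supported measures.

*Proof.* (a) Lemma 2 shows that $\Delta<\infty$. Theorem 1 and Lemma 1 give $\sum_k\min\{g_k^2/(4L),L\}\le\Delta$. Hence $g_k\to0$, and some $k\in[n,2n)$ has $g_k^2/(4L)\le\Delta/n$. Both claims follow from $G(\mu_k)\le g_k+3e_k$.

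(b) Here $e_k\le\varepsilon/6$, so the output has gap at most $\varepsilon$. Every earlier iteration lowers $J$ by at least $\varepsilon^2/(16L)$. The warm start costs at most $1/\varepsilon$ evaluations. The total is therefore at most

$$\frac1\varepsilon+(2d+1)\Big(1+\frac{32c}{c-1}\,\frac{LCU\,t^{1-c}}{\varepsilon^2}\Big),$$

which is at most $K\mathcal N(\varepsilon)$ for small $\varepsilon$. $\square$

The conditions in (a) are weaker than (2). Its conclusion concerns the whole influence function, and it involves no random starting index.

## 5 A MATCHING LOWER BOUND

A *method* may now be any randomized procedure that evaluates $J$ adaptively at arbitrary probability measures and returns an arbitrary probability measure.

**Theorem 3** (Lower Bound) Suppose the basis satisfies B.2 and contains a constant function. Then it has an ordering with the following property. For every $c>1$ there is $\kappa=\kappa(c,U,v)>0$ such that, for all $L,C>0$ and $\varepsilon\le\varepsilon_0(L,C,c,U,v)$, every method making at most $\kappa\mathcal N(\varepsilon)$ evaluations fails on some $J$ satisfying B.1 and B.3: its output has $G(\mu)>\varepsilon$ with probability at least $2/3$.

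We first construct a random function on a cube, and then transfer it to $\mathscr P(\mathscr X)$. Random hidden directions, a bounded change of variables, and a confining term are devices from Carmon et al. (2020). Nested hard instances also appear in Xia and Yuan (2026). The recursion below doubles the cost at each level, and its losses in smoothness and slope are summable over the levels. This is why the bound is sharp up to a constant.

### 5.1 A Recursive Construction on the Cube

Fix positive integers $q,D,n$ and a real number $R\ge2^{q/2}$. For $0\le j\le q$, put

$$r_j=\min\{2^{0.6j},R\},\qquad w_j=2^{0.9j},\qquad T_0=121,\qquad T_{j+1}=2T_j+16w_j.$$

Then $2^{j/2}\le r_j\le2^{0.6j}$ and $T_j\le250\cdot2^j$.

Let $z\in[-1,1]^N$ with $N=2qD+n$. The first $2qD$ coordinates form blocks of size $D$, two for each *level* $j=q-1,\dots,0$, in that order. The last $n$ coordinates form the *base block*. For a coordinate $l$, let $D_l$ be the size of its block. Set $R_l=r_j$ at level $j$, and $R_l=1$ in the base block.

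**The base function.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$ conditioned on the event

$$E=\{\|\xi\|_\infty\le5,\ \ 3n/4\le\|\xi\|_1\le n\}.$$

Put $F_0(z)=(3-8s_0)_+^2$, where $s_0=\langle\xi,z_{\rm base}\rangle/n\in[-1,1]$.

**The gate.** Let $\chi(t)$ equal $1$ for $t\le0$, $\cos^2(\pi t/2)$ on $[0,1]$, and $0$ for $t\ge1$. Its derivative $\chi'=-\pi\sqrt{\chi(1-\chi)}$ is Lipschitz.

Consider a block of level $j$, and functions $A,B$ that do not depend on that block. Draw a fresh uniform $\zeta\in\{\pm1\}^D$. With $r=r_j$ and $w=w_j$, set

$$s=\langle\zeta,z_{\rm block}\rangle/D,\qquad p=\chi(8s-1),\qquad P=A+\beta+r\{2-(1+s)\chi(A/w-2)\},$$

and define
$$[A,B]_\beta:=pP+(1-p)B.$$
Informally, making $A$ small exposes a slope toward $\zeta$, and following that slope replaces $A$ by $B$.

**The recursion.** Let $F_j'$ be an independent copy of $F_j$ on the same coordinates. Using the two blocks of level $j$ in turn, define

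$$H_j=[F_j,F_j']_{T_j+6w_j},\qquad F_{j+1}=[H_j,0]_{6w_j}.$$

Since $A+\beta\le P\le A+\beta+2w$, induction gives $0\le F_j\le T_j$. In both gates of level $j$, we have $P\le T_{j+1}$ and $P-B\ge6w$.

Let $H=[A,B]_\beta$ be either gate. For $l$ outside its block,

$$\partial_lH=p\lambda\,\partial_lA+(1-p)\,\partial_lB,\qquad\lambda:=1-\tfrac rw(1+s)\chi'(A/w-2)\in[1,\,1+\pi2^{-0.3j}].\tag{4}$$

For $l$ inside its block,

$$\partial_lH=-\zeta_lS/D,\qquad S:=-8\chi'(8s-1)(P-B)+pr\chi(A/w-2).\tag{5}$$

Both terms of $S$ are nonnegative, and $S=O(2^j)$.

To measure slope, write $\mathcal DA=(\partial_lA/R_l)_{l\le N}$ and

$$\Gamma(g,z):=\sum_l\min\{|g_l|,1/D_l\}\;\mathbb I\{z_l\,\mathrm{sgn}(g_l)\ge-\tfrac12\}.$$

For fixed $z$, each summand is nonnegative and $1$-Lipschitz in $g_l$. It does not decrease when $g_l$ is multiplied by a number at least $1$.

Finally, let $\sigma(t)=\sin t$ for $|t|\le\pi/2$, and $\sigma(t)=\mathrm{sgn}(t)$ otherwise. For $y\in\mathbb R^N$, put $z_l(y)=\sigma(y_l/R_l)$.

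**Lemma 3** (Smoothness and Slope) There are absolute constants $K$ and $\Gamma_0>0$ such that every realization of $F_q$ has the following properties.

(a) $|\partial_lF_q|\le K2^j/D$ at level $j$, and $|\partial_lF_q|\le K/n$ in the base block.

(b) The gradient of $y\mapsto F_q(z(y))$ is $K$-Lipschitz from $\ell_\infty$ to $\ell_1$.

(c) $\Gamma(\mathcal DF_q(z),z)\ge\Gamma_0$ whenever $F_q(z)>w_q$.

*Proof.* All implied constants in this proof are absolute.

(a) The bounds hold when a coordinate first appears, by (5) and by $\|\xi\|_\infty\le5$. By (4), each later gate of level $i$ multiplies them by at most $1+\pi2^{-0.3i}$. The product of these factors is bounded.

The same argument applies to every intermediate function. Since $2^i/r_i\le2^{i/2}$, there is an absolute $\Lambda$ such that the inputs of every gate of level $j$ satisfy

$$\|\mathcal DA\|_1,\ \|\mathcal DB\|_1\le\Lambda2^{j/2}.\tag{6}$$

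(b) Regard all functions as functions of $y$, with the $\ell_\infty$ norm on $y$ and the $\ell_1$ norm on gradients. Since $\|\xi\|_1\le n$, we have $\mathrm{Lip}(\nabla F_0)=O(1)$.

In a gate of level $j$, $\mathrm{Lip}(s)\le1/r$ and $\mathrm{Lip}(\nabla s)\le1/r^2$. By (6), $A$, $B$, and $P$ have Lipschitz constants $O(2^{j/2})$. Using $r\le w$ and $r^22^{j/2}\le w^2$, we obtain

$$\mathrm{Lip}(p)=O(1/r),\qquad\mathrm{Lip}(\lambda)=O\Big(\frac1w+\frac{r2^{j/2}}{w^2}\Big)=O(1/r),\qquad\mathrm{Lip}(S)=O\Big(\frac{2^j}r+2^{j/2}\Big).$$

Apply the product rule to $\nabla H=p\lambda\nabla A+(1-p)\nabla B-S\nabla s$. Since $2^j/r^2\le2^{j/2}/r$,

$$\mathrm{Lip}(\nabla H)\le(1+\pi2^{-0.3j})\max\{\mathrm{Lip}(\nabla A),\mathrm{Lip}(\nabla B)\}+O(2^{j/2}/r_j).$$

The claim follows because $\sum_{j<q}2^{j/2}/r_j\le\sum_{j<q}\big(2^{-0.1j}+2^{(j-q)/2}\big)=O(1)$.

(c) Abbreviate $\Gamma(\mathcal DA(z),z)$ to $\Gamma_A$. First suppose $F_0>w_0=1$, so that $s_0<1/4$. Let $W$ be the sum of $|\xi_l|$ over the base coordinates with $z_l\,\mathrm{sgn}(\xi_l)\le1/2$. Then

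$$n/4>\langle\xi,z_{\rm base}\rangle\ge(\|\xi\|_1-W)/2-W,$$

so $W>n/12$. Since $\partial_lF_0=-16(3-8s_0)\xi_l/n$, each such coordinate contributes at least $|\xi_l|/(5n)$. Hence $\Gamma_{F_0}\ge1/60$.

Now fix $0<\alpha\le1/500$, consider a gate of level $j$, and put $\alpha_j=\alpha2^{-0.6j}$. Suppose $\Gamma_A\ge\gamma$ on $\{A>2w\}$ and $\Gamma_B\ge\gamma$ on $\{B>t\}$. We claim that

$$\Gamma_H\ge\min\{\gamma-6\alpha\Lambda2^{-0.1j},\ \sqrt\alpha/6\}\qquad\text{on }\{H>t+w\}.\tag{7}$$

There are four cases.

- *$p\le\alpha_j$.* Then $H\le B+\alpha_jT_{j+1}\le B+w$, so $B>t$. Outside the block, (4) and (6) place $\mathcal DH$ within $6\alpha_j\Lambda2^{j/2}$ of $\mathcal DB$ in $\ell_1$. This gives (7).
- *$p\ge1-\alpha_j$ and $A>2w$.* Outside the block, $\mathcal DH$ is within the same distance of $\lambda\mathcal DA$. Since $\lambda\ge1$, this gives (7).
- *$p\ge1-\alpha_j$ and $A\le2w$.* The second term in (5) gives $S\ge r/2\ge\sqrt\alpha\,r$.
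- *$\alpha_j<p<1-\alpha_j$.* The first term in (5) gives $S\ge48\pi w\sqrt{\alpha_j/2}\ge\sqrt\alpha\,r$.

In the last two cases $p>0$, so $s<1/4$. As in the base calculation, at least $D/6$ coordinates of the block have $\zeta_lz_l\le1/2$. By (5), each contributes at least $\sqrt\alpha/D$. This proves (7).

Apply (7) with $t=w_j$ to $H_j$. Then apply it with $t=0$ to $F_{j+1}$, where the hypothesis on $B=0$ is vacuous. Since $w_{j+1}\ge w_j$ and $\sum_j2^{-0.1j}<15$, induction proves (c) with

$$\Gamma_0=\min\{1/60,\sqrt\alpha/6\}-180\alpha\Lambda.$$

This is positive for a sufficiently small absolute $\alpha$. $\square$

### 5.2 The Cost of Reaching a Small Value

Call a random function *$(m,t,\vartheta)$-hard* if every randomized procedure making $m$ adaptive exact evaluations sees a value below $t$ with probability at most $\vartheta$.

**Lemma 4** (Hardness) Let $n$ exceed an absolute constant, and put $m=\lfloor n/200\rfloor$. Then $F_q$ is $(2^qm,3w_q,\vartheta_q)$-hard, where

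$$\vartheta_q\le2^q\big(e^{-n/500}+2qm\,e^{-D/128}\big).$$

*Proof.* Start with $F_0$, and give the procedure the more informative answers $\langle\xi,z_{\rm base}\rangle$. Suppose first that $\xi$ is an unconditioned Gaussian. Orthonormalize the queries as they arrive, adding a new direction whenever a query is linearly dependent on earlier ones. Each direction is determined by the earlier answers and is orthogonal to the earlier directions. The $m$ resulting coordinates of $\xi$ are therefore independent standard Gaussians.

A value $F_0<3$ requires $\langle\xi,z_{\rm base}\rangle>n/8$. Since $\|z_{\rm base}\|_2\le\sqrt n$, its probability is at most

$$\mathbb P(\chi^2_m>n/64)\le2^{m/2}e^{-n/256},$$

where $\chi^2_m$ denotes a chi-square variable. By the law of large numbers for the truncated Gaussian, $\mathbb P(E)\ge\frac12(1-10^{-6})^n$ for large $n$. Dividing by $\mathbb P(E)$ shows that $F_0$ is $(m,3,e^{-n/500})$-hard.

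Next, let $A$ and $B$ be independent, and respectively $(m_A,3w,\vartheta_A)$-hard and $(m_B,t,\vartheta_B)$-hard, with $t\le\beta$. We claim that

$$H=[A,B]_\beta\quad\text{is}\quad\big(m_A+m_B,\ t,\ \vartheta_A+\vartheta_B+m_Ae^{-D/128}\big)\text{-hard}.\tag{8}$$

Consider a modified run in which the first $m_A$ queries are answered by $A+\beta+2r$, and the rest by $H$. Its first $m_A$ queries form a procedure for $A$ and are independent of $\zeta$. By Hoeffding's inequality, each has $s>1/8$ with probability at most $e^{-D/128}$. So, except with probability $\vartheta_A+m_Ae^{-D/128}$, all of them have $A\ge3w$ and $s\le1/8$. At such points $H=A+\beta+2r\ge t$, and the modified and true runs coincide.

Conditional on $(A,\zeta)$, the modified run evaluates $B$ only $m_B$ times. Since $P\ge\beta\ge t$, a value $H<t$ forces $B<t$. This has probability at most $\vartheta_B$, which proves (8).

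Apply (8) to $H_j$ with $t=3w_j$. Then apply it to $F_{j+1}$ with $m_B=\vartheta_B=0$ and $t=3w_{j+1}\le6w_j$. This gives $\vartheta_{j+1}\le2\vartheta_j+3\cdot2^jm\,e^{-D/128}$, and the lemma follows. $\square$

### 5.3 Transfer to $\mathscr P(\mathscr X)$

We need basis functions whose moments can be pushed in any prescribed pattern of signs. This is the classical Riesz product argument for lacunary subsystems; see Gaposhkin (1966).

**Lemma 5** (Prescribed Signs) Suppose B.2 holds, and let $\rho=1/(4Uv)$. There is a subsequence $(\psi_l)$ of nonconstant basis functions, omitting infinitely many basis functions, with the following property. For every $N$ and $t\in\{\pm1\}^N$, some $\nu\in\mathscr P(\mathscr X)$ has $t_l\int\psi_l\,d\nu\ge\rho$ for all $l\le N$.

*Proof.* By Bessel's inequality, $u_j\to0$ weakly in $L_2$. Pass to a subsequence that omits any constant and infinitely many other terms, and along which $u_j^2$ converges weakly to some $g$. Then $\int g=1$.

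Write $Q_0=1$ and $Q_l=\prod_{i\le l}(1+t_i\psi_i/U)\ge0$, and fix $\iota>0$. By weak convergence, we can choose the $\psi_l$ successively so that

$$\Big|\int\psi_lfQ_{l-1}\Big|\le2^{-l}\iota,\qquad\Big|\int(\psi_l^2-g)Q_{l-1}\Big|\le\iota$$

for all signs and all $f\in\{1,g,\psi_1,\dots,\psi_{l-1}\}$. Telescoping with $Q_i-Q_{i-1}=t_i\psi_iQ_{i-1}/U$ shows that each of

$$\int Q_N-v,\qquad\int gQ_{l-1}-1,\qquad\int\psi_l(Q_N-Q_l)$$

has absolute value at most $\iota/U$. Moreover,

$$t_l\int\psi_lQ_l=t_l\int\psi_lQ_{l-1}+\frac1U\int\psi_l^2Q_{l-1}\ge-\iota+\frac{1-\iota-\iota/U}U.$$

For small $\iota$, we get $0<\int Q_N\le2v$ and $t_l\int\psi_lQ_N\ge1/(2U)$. Let $\nu$ have density proportional to $Q_N$. $\square$

*Proof of Theorem 3.* Order the basis so that $u_1$ is constant and $u_{2l}=\psi_l$. The remaining functions fill the other odd positions. Implied constants below depend only on $c,U,v$.

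**The functional.** Let $\varrho(t)=\int_0^t\mathrm{sgn}(\tau)(|\sigma(\tau)|-\frac12)_+\,d\tau$, and define

$$\Phi(y)=F_q(z(y))+\sum_l\frac{R_l}{D_l}\,\varrho(y_l/R_l).$$

With $z=z(y)$ and $g=\mathcal DF_q(z)$,

$$\partial_l\Phi=\sqrt{1-z_l^2}\;g_l+\mathrm{sgn}(z_l)(|z_l|-\tfrac12)_+/D_l.\tag{9}$$

If $z_l\,\mathrm{sgn}(g_l)\ge-1/2$, the two terms do not have opposite signs. Also $\sqrt{1-z_l^2}+(|z_l|-\frac12)_+\ge\frac12$. Hence $\|\nabla\Phi\|_1\ge\Gamma(g,z)/2$.

By Lemma 3(b) and $\sum_l1/(D_lR_l)=O(1)$, the gradient of $\Phi$ is $O(1)$-Lipschitz from $\ell_\infty$ to $\ell_1$. By Lemma 3(a), $|\partial_l\Phi|$ is $O(2^j/(Dr_j))$ at level $j$ and $O(1/n)$ in the base block.

We will choose a large constant $K_1$, then a small constant $\kappa_0$, and finally $\varepsilon_0$. Set

$$a=\frac{8\varepsilon}{\rho\Gamma_0},\qquad\eta=\frac{K_1\varepsilon}L,\qquad R=\frac\rho{\pi\eta},\qquad D=\Big\lceil128\Big(3+\frac1{c-1}\Big)\log\frac1\varepsilon\Big\rceil,$$

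$$q=\big\lfloor\log_2(\kappa_0LC\varepsilon^{-2}D^{1-c})\big\rfloor,\qquad n=\big\lfloor(\kappa_0C/\varepsilon)^{1/(c-1)}\big\rfloor .$$

For small $\varepsilon$, we have $R\ge2^{q/2}$ and $N\le2n$. Let $\psi=(\psi_l)_{l\le N}$ and $\theta(\mu)=\int\psi\,d\mu$. Define

$$f(\theta)=a\eta\,\Phi(\theta/\eta),\qquad J(\mu)=f(\theta(\mu)).$$

Then

$$h_\mu(x)=\langle\nabla f(\theta(\mu)),\ \psi(x)-\theta(\mu)\rangle.\tag{10}$$

**Assumption B.3.** By (10), $a_{2l}(\mu)=\partial_lf$ for $l\le N$. The only other coefficient that can be nonzero is $a_1(\mu)$. At level $j$, the inequality $1/r_j\le2^{-0.6j}+1/R$ gives

$$|\partial_lf|=O\big(\varepsilon2^{0.4j}/D\big)+O\big(K_1\kappa_0CD^{-c}2^{-(q-j)}\big).\tag{11}$$

Such a coordinate has $2l\le4(q-j)D$, so it suffices to bound (11) by $C(4(q-j)D)^{-c}$. The second term is at most half of this target when $\kappa_0$ is small, because $\sup_{i\ge1}i^c2^{-i}<\infty$. The first term is $O((LC)^{0.4}\varepsilon^{0.2})$, whereas the target is at least of order $C\log^{-2c}(1/\varepsilon)$. So the bound holds for small $\varepsilon$.

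In the base block, $|\partial_lf|=O(\varepsilon/n)=O(\kappa_0Cn^{-c})$. For small $\kappa_0$, this is at most $C(4n)^{-c}\le C(2l)^{-c}$.

Summing (11) and the base bound $O(\varepsilon/n)$ over all coordinates shows that $\sup\|\nabla f\|_1\to0$ as $\varepsilon\to0$, uniformly over realizations. Thus $|a_1(\mu)|\le\sqrt v\,U\|\nabla f\|_1\le C$ for small $\varepsilon$.

**Assumption B.1.** We have $\|\theta(\mu)-\theta(\nu)\|_\infty\le2U\|\mu-\nu\|$ and $\mathrm{Lip}(\nabla f)=O(a/\eta)=O(L/K_1)$. By (10),

$$\|h_\mu-h_\nu\|_\infty\le2U\big(2U\,\mathrm{Lip}(\nabla f)+\sup\|\nabla f\|_1\big)\|\mu-\nu\|.$$

This is at most $L\|\mu-\nu\|$ for large $K_1$ and small $\varepsilon$.

**The gap.** Fix $\mu$, and write $\theta=\theta(\mu)$ and $z=z(\theta/\eta)$. If $|\theta_l|\ge\rho/2$, then $|z_l|=1$ by the choice of $R$, and (9) shows that $\partial_lf$ has the sign of $\theta_l$. In every case, therefore, $\theta_l\,\partial_lf\ge-\frac\rho2|\partial_lf|$.

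Take $\nu$ from Lemma 5 with $t_l\,\partial_lf=-|\partial_lf|$. Then

$$G(\mu)\ge-\int h_\mu\,d\nu\ge\frac\rho2\|\nabla f\|_1\ge\frac{\rho a}4\,\Gamma(\mathcal DF_q(z),z).$$

By Lemma 3(c), $G(\mu)\ge2\varepsilon$ unless $F_q(z)\le w_q$.

**The count.** One evaluation of $F_q$ determines one evaluation of $J$, since the remaining term is known. Count the output as one more evaluation. By Lemma 4, a method with at most $2^qm-1$ evaluations succeeds with probability at most $\vartheta_q$.

As $\varepsilon\to0$ with $L$ and $C$ fixed, $2^qe^{-n/500}\to0$. By the choice of $D$, the quantity $2^qqm\,e^{-D/128}$ is at most a constant times $\varepsilon\log(1/\varepsilon)$. Hence $\vartheta_q\le1/3$ for small $\varepsilon$. By averaging, there is a fixed realization $J$ on which the success probability is at most $1/3$. Finally, $2^qm-1\ge\kappa\mathcal N(\varepsilon)$ for some $\kappa=\kappa(c,U,v)>0$. $\square$

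## 6 THE ROLE OF THE ORDERING

Yu et al. (2025) ask how the basis and its ordering should be chosen. Theorem 3 applies to a reordering of the cosine basis. We now show that its usual ordering defines a polynomially easier class. The estimator uses random linear functionals for uniform approximation, an idea of Mathé (1991); see also Kunsch (2017).

**Theorem 4** (Usual Cosine Ordering) Let $\mathscr X=[0,1]$, $u_1=1$, and $u_j(x)=\sqrt2\cos((j-1)\pi x)$ for $j\ge2$. Under B.1 and B.3, and for small $\varepsilon$, a randomized method returns $\mu$ with $G(\mu)\le\varepsilon$ with probability at least $1-\varepsilon$, using

$$O\big(\varepsilon^{-2-2/(2c-1)}\log^{2-c}(1/\varepsilon)\big)$$

evaluations. The implied constant depends only on $L,C,c$.

*Proof.* For a cosine polynomial $f$, the integral $\int h_\mu f\,dx$ is a known linear combination of at most two integrals $\int h_\mu\,d\nu_\pm$, where $\nu_\pm$ have densities proportional to the positive and negative parts of $f$. By (1), three evaluations give it to any prescribed accuracy. We choose the finite-difference steps so that their total effect on the estimator below is at most $\varepsilon/12$. It remains to analyze that estimator with exact integrals.

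Let $n_0=\lceil(K/\varepsilon)^{2/(2c-1)}\rceil$ and $\ell=K'\log(1/\varepsilon)$, for large constants $K,K'$. Let $I$ be the least integer with $2^{-I(c-1)}\le n_0^{-1/2}$. Measure $a_1,\dots,a_{n_0}$ directly. Discard the terms beyond $2^In_0$, at a uniform error of $O(n_0^{1/2-c})$.

For $0\le i<I$, let $B_i=\{j:2^in_0<j\le2^{i+1}n_0\}$. Estimate $\sum_{j\in B_i}a_ju_j(x)$ by the mean of $m_i=\lceil\ell n_02^{-i(c-1)}\rceil\ge\ell$ independent copies of

$$\Big(\sum_{j\in B_i}\zeta_ja_j\Big)\Big(\sum_{j\in B_i}\zeta_ju_j(x)\Big),$$

where the $\zeta_j$ are independent uniform signs. Each copy is unbiased and needs one integral.

The two factors have sub-Gaussian norms $O(|B_i|^{1/2-c})$ and $O(|B_i|^{1/2})$, so their product has sub-exponential norm $O(|B_i|^{1-c})$. By Bernstein's inequality (Vershynin 2018, Sections 2.7–2.8), a mean of $m\ge\ell$ independent copies of a variable with sub-exponential norm $b$ is within $O(b\sqrt{\ell/m})$ of its expectation, except with probability $2e^{-\ell}$. At a fixed $x$, the error of block $i$ is therefore $O(n_0^{1/2-c}2^{-i(c-1)/2})$, except with that probability.

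This error is a cosine polynomial of degree below $2^In_0$. By Bernstein's derivative inequality, its supremum is at most twice its maximum on a uniform grid of $O(2^In_0)$ points. If all the grid bounds hold, summing over $i$ gives a uniform error of $O(n_0^{1/2-c})$. For large $K$, this is at most $\varepsilon/12$.

Use this estimator in the method of Theorem 2(b), with fresh signs at each iteration, $e_k=\varepsilon/6$, and $\mu_{k+1}=\mu_{k+1/2}$. Cap the run at the $O(\varepsilon^{-2}\log^{1-c}(1/\varepsilon))$ iterations established there. The numbers of iterations, blocks, and grid points are polynomial in $1/\varepsilon$. For large $K'$, a union bound shows that all estimates are accurate with probability at least $1-\varepsilon$, and Lemma 1 then applies throughout. Each iteration costs $O(n_0+\sum_im_i)=O(n_0\log(1/\varepsilon))$ evaluations. $\square$

## 7 CONCLUDING REMARKS

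Under B.1–B.3, and in the worst case over orderings of a basis containing a constant, reaching gap $\varepsilon$ costs $\Theta(\mathcal N(\varepsilon))$ evaluations as $\varepsilon\to0$. A deterministic Frank-Wolfe method attains this order. Randomization, full correction, and queries at measures with densities can improve it by at most a constant factor.

Several questions remain. We have not determined the complexity for each fixed ordering, and we do not know whether the exponent in Theorem 4 is sharp. Our hard functionals are non-convex, so Theorem 3 does not apply to the convex subclass. Noisy evaluations are also not covered, because the small finite-difference steps used here rely on exact values.
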